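# Monotone Rules of Thumb Track a Gaussian Random Walk at Nearly the Bayesian Rate on Every Undirected Network

Claude

*Autonomous unpublished manuscript*

***Abstract*— Agents on a connected undirected network receive private signals about a Gaussian random walk. The innovations have variance $q$, and the signal errors are independent and normal with common variance $\sigma^2$. Each agent holds one number, her belief, and sees only her current signal and her neighbors' current beliefs. We ask how much accuracy is lost if she also never responds negatively to any of these numbers. Let $T_i$ be the least positive integer $T$ such that $qT^2$ times the number of agents within distance $T$ of agent $i$ is at least $\sigma^2$. No procedure, even with unlimited memory and messages, gives agent $i$ a long-run mean square error below $qT_i/3$. We construct a rule, made of weighted quantiles and bounded moves toward the signal, under which every agent $i$ has error $O(qT_i+q\log^{67}(2+\sigma^2/q))$. It is optimal up to a polylogarithmic factor on every such network, and up to a constant factor on networks with a given polynomial growth bound. The rule is periodic in time and is designed from the network and the two variances. For $\sigma=1$ and small $q$, its error on large $p$-dimensional grids has order $q^{(p+1)/(p+2)}$. Linear averaging with nonnegative weights leaves some agent with error of order at least $q^{2/3}$ on every network.**

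## I. Introduction

People who follow a changing quantity, such as the demand for a product, rely on their own observations and on the opinions of those around them. They seldom keep a record of past opinions or work out how those opinions are correlated. It is therefore important to know how much information a society loses when its members update in a simple way.

Acemoglu, Nedić and Ozdaglar [1] posed this problem for a state that follows a random walk. Each of their agents averages her belief, her neighbors' beliefs and a new signal. With signal weight $\alpha$, innovation variance $q$ and noise variance $\sigma^2$, they bound the long-run mean square error by $\alpha\sigma^2+q/\alpha$. They suggest that limited rationality is enough for information to be exchanged efficiently, and they ask how learning depends on the topology. Their bound leaves both matters open, since it also holds for an agent who has no neighbors. Later work [6], [7] found that linear averaging is inefficient, and obtained efficiency on dense networks by allowing extra memory or negative weights.

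In this paper, we show that the suggestion in [1] is correct, up to the factors stated below, once the weights may depend on the numbers being averaged. We study *monotone rules*. An agent stores only her belief, and her next belief is a nondecreasing, translation-equivariant function of her signal and the beliefs in her neighborhood. We assume a connected undirected network and independent normal shocks, with a common noise variance.

The topology enters through one number for each agent. Let $B_i(T)$ be the set of agents within distance $T$ of agent $i$, and define her *horizon* by

$$T_i=\min\{T\in\{1,2,\dots\}:\ qT^2|B_i(T)|\ge\sigma^2\}. \tag{1}$$

A Bayesian who sees every signal that has had time to reach agent $i$ has error at least $qT_i/3$. Our main result, Proposition 2, gives one monotone rule under which

$$\limsup_{k\to\infty}E[(x_i(k)-\theta(k))^2]\le Cq\left(T_i+\log^{67}(2+\sigma^2/q)\right)\qquad\text{for all } i,$$

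where $x_i(k)$ is the belief, $\theta(k)$ is the state, and $C$ is an absolute constant. There is no condition on degrees, size or expansion. If balls grow at most polynomially, the logarithmic term can be dropped, with $C$ then depending on the growth bound.

For example, let $\sigma=1$ and let $q$ be small. The error is of order $q^{3/4}$ on a large square grid and $q^{4/5}$ on a large cubic grid. On a large expander it is at most $q$ times a power of $\log(1/q)$. The bound of [1] is at best $2q^{1/2}$, and no linear monotone rule brings the largest error below order $q^{2/3}$.

The reason for the difference is as follows. Under a linear rule, a large signal weight makes an agent's belief noisy, while a small one makes the whole society slow. Suppose instead that agents start from a common belief and move toward their signals by at most $\delta$. Every belief stays accurate. Yet the median of the new beliefs *equals* the median of the signals whenever the latter is within $\delta$ of the starting point. The difficulty is to exploit this on a sparse network. About $T_i|B_i(T_i)|$ signals must be combined in about $T_i$ periods, with no storage beyond the beliefs themselves. Taking medians of medians would lose a constant factor at every stage.

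Our result concerns what rules of thumb can achieve. The rule follows a periodic schedule chosen with knowledge of the network, $q$ and $\sigma$, and we do not claim that it is an equilibrium. The constant is large, and we have not tried to reduce the exponent 67.

Among papers on learning, the closest are those of Frongillo, Schoenebeck and Tamuz [7] and Dasaratha, Golub and Hak [6]. The first shows that fixed convex combinations miss the full-information benchmark, and that one additional remembered number attains it on the complete graph. The second shows that Bayesian agents with diverse signal precisions approach the benchmark on large random networks. They do so by placing negative weights on some neighbors, and broad classes of linear rules with positive weights fall short. Carli et al. [3] optimize linear weights, and Shahrampour, Rakhlin and Jadbabaie [16] give spectral formulas for symmetric ones. A benchmark in which signals are delayed by graph distance is used for a fixed state in [4]. Our axioms are those of the robust opinion aggregators of Cerreia-Vioglio, Corrao and Lanzani [5], and weighted medians are studied as opinion dynamics in [12]. To our knowledge, near-optimal tracking on arbitrary undirected networks has not been shown before for any memoryless monotone rule.

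The construction also borrows from the literature on algorithms. Bounded moves are the idea behind the sign algorithm [8], and iterated medians are analyzed in [15]. Summarizing data by sorting and thinning goes back to Munro and Paterson [13], and was developed for networks in [2], [9], where each node has its own working memory. We also use the zero-one principle for comparison networks [10] and the retiming of circuits [11].

Section II describes the model and the rules. Section III proves the lower bounds, develops the construction and establishes the main result. Section IV concludes.

Throughout, $\log$ has base 2, $u_+=\max\{u,0\}$, and $\psi_a(u)=\max\{-a,\min\{u,a\}\}$. We write $1\{\cdot\}$ for an indicator and $\mathrm{sd}(X)$ for the standard deviation of $X$. The constants in $O(\cdot)$ are absolute.

## II. Model

The agents $V=\{1,\dots,m\}$ are the vertices of a graph with distance $d(i,j)$, and $B_i(r)=\{j:d(i,j)\le r\}$. For $k\ge0$, the state and the signals are given by

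$$\theta(k+1)=\theta(k)+\nu(k),\qquad s_i(k)=\theta(k)+\nu_i(k).$$

Agent $i$ updates her belief by

$$x_i(k+1)=F_{i,k}\big((x_j(k))_{j\in B_i(1)},\,s_i(k)\big), \tag{2}$$

where the functions $F_{i,k}$ are fixed in advance. Her long-run error is

$$\mathcal E_i=\limsup_{k\to\infty}E[(x_i(k)-\theta(k))^2].$$

Because this is an upper limit, a small error requires her to be accurate in every late period. She cannot set some periods aside for reporting raw signals.

We call the rule *monotone* if every $F=F_{i,k}$ is nondecreasing in each argument and satisfies $F(0)=0$ and $F(u+c\mathbf 1)=F(u)+c$ for all real $c$. Then $\min_j u_j\le F(u)\le\max_j u_j$. The new belief is therefore a weighted average of the arguments, with weights that depend only on their differences. The *linear* monotone rules are the convex combinations of [1], with weights allowed to vary with the agent and the period.

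Our construction uses two kinds of update, both of which are monotone.

*Quantile step.* Given weights $w_j\ge0$ for $j\in B_i(1)$ and a threshold $0<t\le\sum_jw_j$, the agent adopts

$$\max\Big\{c:\ \sum_jw_j1\{x_j(k)\ge c\}\ge t\Big\}.$$

Keeping one's belief, copying a neighbor, and taking a maximum or a minimum are special cases.

*Signal step.* Given $j\in B_i(1)$ and $\delta>0$, the agent adopts

$$x_j(k)+\psi_\delta\big(s_i(k)-x_j(k)\big).$$

This is the median of $x_j(k)-\delta$, $s_i(k)$ and $x_j(k)+\delta$.

## III. Accuracy of Beliefs

The following assumptions are in force throughout this section.

**Assumption 1:** (Network) *The graph is undirected and connected.*

**Assumption 2:** (Shocks) *The variables $\nu(k)$ and $\nu_i(k)$ are mutually independent and normal with mean zero. Their variances are $q>0$ and $\sigma^2>0$, respectively. The initial state and beliefs are arbitrary fixed numbers.*

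### A. Lower bounds

We begin with two elementary bounds. Part (a) covers every rule of the form (2), and every other procedure in which information crosses at most one link per period. Part (b) is a quantitative form of the obstruction to linear averaging found in [6], [7].

**Proposition 1:** *Let Assumptions 1 and 2 hold.*

(a) *(Any Procedure) Let $k\ge T_i$, and let $\hat x$ be any function of the signals $s_j(t)$ with $t+d(i,j)<k$. Then $E[(\hat x-\theta(k))^2]\ge qT_i/3$.*

(b) *(Linear Rules) Under every linear monotone rule, $\max_i\mathcal E_i\ge(q\sigma/3)^{2/3}$.*

*Proof:* (a) Write $T=T_i$ and $Z=\theta(k)-\theta(k-T)$. Reveal all states and signals up to time $k-T$, and the residuals $\nu(t)-Z/T$ for $k-T\le t<k$. These are independent of $Z$ and of the later noise. At most $(T-1)|B_i(T-1)|$ available signals remain. Each amounts to an observation $aZ+\nu_j(t)$ with a known $a\in[0,1]$. The posterior precision of $Z$ is therefore at most

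$$\frac1{qT}+\frac{(T-1)|B_i(T-1)|}{\sigma^2}.$$

The second term vanishes if $T=1$. Otherwise, by Eq. (1), it is less than $1/(q(T-1))\le2/(qT)$. Hence the posterior variance of $\theta(k)$ is at least $qT/3$.

(b) Let $v>\max_i\mathcal E_i$ and $a=\sqrt v/\sigma$. A signal weight $\alpha$ contributes $\alpha^2\sigma^2$ to the agent's next error, so all signal weights are eventually at most $a$. For large $k$ and $0\le t\le1/a$, the signals from periods $k-t,\dots,k-1$ then have total weight at most $ta$ in $x_i(k)$. Only these signals contain $\nu(k-1-t)$. This innovation thus has coefficient at least $1-ta$ in $\theta(k)-x_i(k)$. By independence,

$$v\ge q\sum_{t\ge0}(1-ta)_+^2\ge\frac q{3a}=\frac{q\sigma}{3\sqrt v},$$

which gives the claim. ■

### B. Tracking by bounded moves

Let $f:\{0,1\}^n\to\{0,1\}$ be nondecreasing and nonconstant. We extend it to $\mathbb R^n$ by

$$\hat f(u)=\max_{b:\,f(b)=1}\ \min_{l:\,b_l=1}u_l.$$

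Equivalently, for every real $c$,

$$1\{\hat f(u)\ge c\}=f(1\{u_1\ge c\},\dots,1\{u_n\ge c\}). \tag{3}$$

The function $\hat f$ is nondecreasing. It commutes with any nondecreasing map applied to all coordinates.

Let $b_1,\dots,b_n$ be independent fair bits, and let $S=\sum_l(2b_l-1)$. We call $f$ *efficient* if $E[f(b)S]\ge\sqrt n/4$. Since $E[S^4]\le3n^2$, Hölder's inequality gives

$$E[S_+]=\tfrac12E|S|\ge\sqrt{n/12}>0.28\sqrt n. \tag{4}$$

In particular, the majority function of an odd number of bits is efficient. The next lemma uses the Fourier expansion on the cube (see [14]) to show that efficient functions are sensitive to small shifts.

**Lemma 1:** *Let $f$ be efficient, and let $U=\hat f(\xi_1,\dots,\xi_n)$, where the $\xi_l$ are independent $N(0,\sigma^2)$ variables. Then*

$$P\{|U|\le t\}\ge\tfrac18\min\{1,t\sqrt n/\sigma\}\qquad\text{for all }t\ge0.$$

*Proof:* Let $\mu=P\{|\xi_1|\le t\}$, so that $\mu\ge\frac12\min\{1,t/\sigma\}$. By Eq. (3), $P\{-t\le U<t\}$ equals

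$$p(\mu)=E\Big[f(b)\Big(\prod_l\big(1+\mu(2b_l-1)\big)-\prod_l\big(1-\mu(2b_l-1)\big)\Big)\Big].$$

The function $p$ is nondecreasing on $[0,1]$, because $f$ is nondecreasing. The difference of the two products is $2\mu S+2X$, where $X$ collects the terms of odd degree at least three. Put $z=\mu\sqrt n$. For $z\le1$, orthogonality gives

$$E[X^2]=\sum_{r\ge3,\ r\text{ odd}}\binom nr\mu^{2r}\le\sinh(z^2)-z^2\le z^6/4.$$

Thus $p(\mu)\ge z/2-z^3\ge z/4$ for $z\le1/2$. By monotonicity, $p(\mu)\ge\frac14\min\{z,1/2\}$ for all $\mu$, and the result follows. ■

We now divide time into *epochs* of length $\tau$. Epoch $\ell$ consists of periods $\ell\tau,\dots,(\ell+1)\tau-1$. An efficient function may be biased, so we alternate it with its reflection.

**Lemma 2:** *Let $f$ be efficient, let $\delta=\sqrt{q\tau}$, and let $u^\ell$ be a prescribed list of $n$ distinct signals from epoch $\ell$. Starting from a fixed number $y_0$, define*

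$$y_{\ell+1}=\begin{cases}y_\ell+\psi_\delta\big(\hat f(u^\ell)-y_\ell\big),&\ell\text{ even},\\ y_\ell+\psi_\delta\big(-\hat f(-u^\ell)-y_\ell\big),&\ell\text{ odd}.\end{cases}$$

*Then*

$$\limsup_{\ell\to\infty}E[(y_\ell-\theta(\ell\tau))^2]=O\big(q\tau+\sigma\sqrt{q\tau/n}\big).$$

*Proof:* For an absolute constant $A\ge8$ chosen below, set

$$\gamma=\sigma/\sqrt n,\qquad\lambda=A\max\{\delta,\sqrt{\delta\gamma}\},\qquad\kappa=\delta^2/\lambda^2.$$

Fix an even $\ell$ and condition on all shocks before period $\ell\tau$. Define

$$g=\theta(\ell\tau)-y_\ell,\qquad\Delta=y_{\ell+2}-y_\ell,\qquad\omega=\max_{0\le r\le2\tau}|\theta(\ell\tau+r)-\theta(\ell\tau)|.$$

We first bound the drift $E[\Delta]$. Since $\hat f$ is nondecreasing and translation-equivariant, and $y_{\ell+1}\le y_\ell+\delta$, we have

$$\Delta\ge\psi_\delta(t+U)+\psi_\delta(t-U'),\qquad t=g-\omega-\delta.$$

Here $U$ is $\hat f$ applied to the noise in $u^\ell$, and $U'$ is $\hat f$ applied to the negative of the noise in $u^{\ell+1}$. Both are independent of $\omega$ and have the law in Lemma 1. Given $\omega$, the right-hand side therefore has mean

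$$\phi(t)=E[\psi_\delta(U+t)-\psi_\delta(U-t)].$$

We always have $\phi(t)\ge-2\delta$. For $t\ge2\delta$, we have $\phi(t)\ge2\delta P\{|U|\le t/2\}$.

Suppose that $g\ge\lambda$. If $\omega\le\lambda/4$, then $t\ge\lambda/2$, and Lemma 1 yields

$$\phi(t)\ge\frac\delta{16}\min\{1,\lambda/\gamma\}\ge\frac{A\delta^2}{16\lambda}=\frac A{16}\kappa\lambda.$$

The last quantity is at most $\delta$. Kolmogorov's inequality gives $P\{\omega>\lambda/4\}\le32\kappa$. Hence

$$E[\Delta]\ge\frac A{16}\kappa\lambda-96\kappa\delta\ge\Big(\frac A{16}-96\Big)\kappa\lambda. \tag{5}$$

If $g\le-\lambda$, the symmetric argument gives the same lower bound for $-E[\Delta]$.

Now consider the function $G(g)=\cosh((|g|/\lambda-1)_+)$. It is even and continuously differentiable, and $G'$ is locally Lipschitz. It satisfies

$$\lambda|G'|\ge G-1,\qquad G''\le G/\lambda^2\ \text{ a.e.},\qquad G(g+x)\le G(g)e^{|x|/\lambda}.$$

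Over the two epochs, the gap $g$ changes by $X=\zeta-\Delta$, where $\zeta$ is $N(0,2\delta^2)$ and $|\Delta|\le2\delta$. Since $\lambda\ge\delta$, Taylor's formula gives

$$E[G(g+X)]\le G(g)-G'(g)E[\Delta]+C_1\kappa G(g),$$

where $C_1$ is absolute and does not depend on $A$. Take $A=16(C_1+97)$. We use Eq. (5) when $|g|\ge\lambda$, and the fact that $G(g)=1$ and $G'(g)=0$ otherwise. In both cases,

$$E[G(g+X)]\le(1-\kappa)G(g)+(C_1+1)\kappa.$$

Iterating shows that the unconditional mean of $G(g)$ has upper limit at most $C_1+1$ along even epochs. As $g^2\le4\lambda^2G(g)$, this proves the bound for even $\ell$. One further epoch changes the gap by $O(\delta)$ in the $L^2$ norm, which covers odd $\ell$. ■

Lemma 2 already handles the complete graph with $m$ odd. Let every agent take the median of the current beliefs and move from it toward her signal by at most $\sqrt q$. The median belief then follows the recursion of the lemma, with $\tau=1$ and $f$ the majority function. This time-invariant rule has error $O(q+\sigma\sqrt{q/m})=O(qT_i)$. On a general network, we need an efficient function that the agents can evaluate locally and quickly.

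### C. Summaries

In this subsection, all expectations refer to independent fair bits. For a set $I$ of these bits, let $S_I=\sum_{l\in I}(2b_l-1)$.

A *summary* of $I$ consists of a weight $0<w\le2\sqrt{|I|}$ and a list of nonconstant nondecreasing Boolean functions $z_1,z_2,\dots$ of the bits in $I$. We call these functions its *entries*. Its *error* is

$$\mathrm{sd}\Big(w\sum_az_a-S_I\Big)\Big/\sqrt{|I|}.$$

A single bit is a summary of itself, with weight 2 and error 0. A *gate* is a function $1\{\sum_aw_az_a\ge t\}$ with $w_a\ge0$ and $0<t\le\sum_aw_a$.

**Lemma 3:** *Let $K$ and $L$ be positive integers. Consider summaries of disjoint sets of bits, each with error at most $\varepsilon$. Suppose that their entries are divided into at most $L$ groups, and that no group contains two entries of the same summary.*

(a) *The union of the sets has a summary with at most $2K^2$ entries and error at most $\varepsilon+2/K$. It is obtained by evaluating at most $2L^3K^2$ gates, each on a single group, sorting the outputs, and retaining those in certain fixed positions.*

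(b) *If $\varepsilon+2/K\le1/100$, one of the retained entries is efficient.*

*Proof:* Let $I$ be the union, $n=|I|$ and $S=S_I$. For a random variable $Z$, write $\bar Z=Z-E[Z]$. With $\eta=\sqrt n/K$, define

$$Q_K(Z)=\eta\big\lfloor\psi_{K\sqrt n}(\bar Z)/\eta\big\rfloor=-K\sqrt n+\eta\sum_{a=1-K^2}^{K^2}1\{\bar Z\ge a\eta\}.$$

We claim that whenever $E[\bar X^4]\le3n^2$,

$$\mathrm{sd}(Q_K(Z)-X)\le\mathrm{sd}(Z-X)+\sqrt n/K. \tag{6}$$

The rounding error lies in an interval of length $\eta$, so its standard deviation is at most $\eta/2$. The map $\psi_{K\sqrt n}$ is 1-Lipschitz. Finally, $|\psi_{K\sqrt n}(\bar X)-\bar X|\le\bar X^2/(4K\sqrt n)$, which has $L^2$ norm at most $\eta/2$. These three facts give Eq. (6).

(a) Let $Z_l$ be the sum of the entries in group $l$, each multiplied by the weight of its summary. Different summaries are independent, so

$$\mathrm{sd}\Big(\sum_lZ_l-S\Big)\le\varepsilon\sqrt n.$$

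A weighted entry from a summary of $n'$ bits has variance at most $n'$ and fourth central moment at most $w^4/12\le3n'^2$. The terms of $Z_l$ are independent, and hence $E[\bar Z_l^4]\le3n^2$.

Put $Z'=\sum_lQ_{LK}(Z_l)$ and $Y=Q_K(Z')$. Apply Eq. (6) to each group, with $LK$ in place of $K$ and $X=Z=Z_l$. Then apply it with $Z=Z'$ and $X=S$. We obtain

$$\mathrm{sd}(Y-S)\le\mathrm{sd}(Z'-S)+\sqrt n/K\le(\varepsilon+2/K)\sqrt n.$$

Up to an additive constant, $Z'$ is $\eta/L$ times a sum of at most $L\cdot2(LK)^2$ gates. Sort their outputs in decreasing order. The $r$-th sorted output indicates that at least $r$ gates equal one. Each nonconstant indicator in $Q_K(Z')$ is therefore a sorted output. Their positions are distinct, since consecutive thresholds differ by $L$ gates. These indicators, with weight $\eta$, form the required summary.

(b) Let $f=1\{\bar Y\ge0\}$. By Eq. (4),

$$E[fS]\ge E[\bar Y_+]-\frac{\sqrt n}{100}\ge E[S_+]-\frac{2\sqrt n}{100}\ge\frac{\sqrt n}4.$$

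In particular, $f$ is nonconstant. It is a threshold of the sum of the retained entries. Since these are sorted, $f$ equals one of them. ■

When all beliefs are compared with a common level $c$, a quantile step becomes a gate. Sorting two bits corresponds to taking the maximum and the minimum of two beliefs. By Eq. (3), a sequence of quantile steps that computes $f$ on bits thus computes $\hat f$ on real inputs. We may therefore describe the agents' computations in terms of bits.

### D. Computing with beliefs on a tree

Consider agents who form a rooted tree of height $R$. The *top* of a connected set $\Gamma$ of agents is its member nearest the root. The *branches* of $\Gamma$ are the components that remain when its top is removed. In what follows, an agent with no instruction keeps her belief.

An *action at $v$* is a one-period update of $v$ and some of her children, by quantile steps that use only the beliefs of these agents. For instance, a parent and a child can exchange beliefs in one action, each copying the other.

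**Lemma 4:** *Let $\Gamma$ be a connected set with top $h$. Suppose that the agents named below belong to $\Gamma$ and are within distance $D\ge1$ of $h$. Each of the following operations can be completed in $O(D)$ periods, with all other beliefs restored at the end. Every period consists of actions on disjoint subsets of $\Gamma$.*

(a) *Two agents replace their beliefs by the maximum and the minimum of the two.*

(b) *An agent $v\ne h$ adopts a weighted quantile of the beliefs of other agents who lie in distinct branches.*

*Proof:* Along a path with $l$ edges, $2l-1$ exchanges swap the beliefs at the ends and restore those in between. For (a), swap one of the two beliefs to the position next to the other on the path joining them. Take the maximum and the minimum, and swap back.

For (b), first swap the beliefs of $v$ and $h$. Next, in all the relevant branches at once, swap the designated belief to the child of $h$ in that branch. Let $h$ take the weighted quantile. Then undo the swaps in reverse order. ■

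The next lemma lets us pay for the height of the tree only once. A *chain* is a sequence of one or more actions at an agent, her parent, her grandparent, and so on. A *sweep* is a collection of chains that involve disjoint sets of agents.

**Lemma 5:** *The effect of $P$ successive sweeps can be produced in $R+2P$ periods.*

*Proof:* Number the sweeps from 0. Perform an action of sweep $p$ at an agent of depth $a$ in period $2p+R-a$. Two actions that share an agent are at depths differing by at most one. If they belong to different sweeps, the one from the earlier sweep is performed strictly earlier. If they belong to the same sweep, they belong to one chain and keep their order. Actions with no common agent commute, so the overall effect is unchanged. ■

We now come to the main step. It shows that any tree can evaluate an efficient function of a constant fraction of all the signals it receives.

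**Lemma 6:** *For every rooted tree with $N$ agents and height $R$, there are an efficient function $f$ of $n$ bits and a schedule of quantile and signal steps lasting $\tau$ periods, with*

$$R<\tau=O(R+\log^{67}(2N)),\qquad N\tau=O(n),$$

*such that the following hold for every $\delta>0$. Here $y$ is the initial belief of the root.*

(a) *The final belief of the root is $y+\psi_\delta(\hat f(u)-y)$, where $u$ is a prescribed list of $n$ distinct signals received during the schedule.*

(b) *During the first $R$ periods, each belief equals one of the initial beliefs. Afterwards, all beliefs lie in $[y-\delta,y+\delta]$.*

*Proof:* In the first $R$ periods, every agent other than the root copies her parent. All beliefs then equal $y$. Every later signal step will start from a belief equal to $y$, and we call its outcome a *sample*. All other updates will be quantile steps, so (b) will hold.

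*Step 1: Parameters.* Let $K_j=400(j+1)^2$ for $j\ge0$, so that $\sum_j2/K_j<1/100$. Let $M_j=K_jM_{j-1}$ for $j\ge1$, and put $M_{-1}=M_0$. Choose the absolute integer constant $M_0$ so large that

$$\frac2{M_0}+\sum_{j\ge0}\frac{16K_j^{23}}{M_{j-1}}\le\frac12. \tag{7}$$

Let $\tau^*=R+\lceil\log^{67}(2N)\rceil$. Since $R<N$, there is an absolute $N_0>M_0$ such that $(N/M_0)^4\ge\tau^*$ whenever $N\ge N_0$. If $N<N_0$, one signal step by the root proves the lemma with $n=1$. We therefore assume that $N\ge N_0$.

Let $H$ be the least index with $M_H\ge N$. Let $J$ be the least positive index with $(M_J/M_0)^4\ge\tau^*$. Then $1\le J\le H\le\log(2N)$. Define

$$r_j=K_j^4\quad(1\le j<J),\qquad r_J=\Big\lceil\frac{\tau^*}{r_1\cdots r_{J-1}}\Big\rceil\le K_J^4,$$

and let $r_j=1$ for $j=0$ and for $j>J$. Writing $\rho_j=r_1\cdots r_j$, we have $\tau^*\le\rho_J\le2\tau^*$. Finally, set

$$L_j=2r_jK_j^3,\qquad W_j=2L_j^3K_j^2=16r_j^3K_j^{11}\le16K_j^{23}.$$

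*Step 2: Cells.* An *$M$-cell* is a connected set of at least $M$ agents whose branches each have fewer than $M$ agents. Every connected set contains disjoint $M$-cells that cover all but fewer than $M$ of its members. To find them, repeatedly take a deepest agent with at least $M$ remaining descendants in the set, herself included, and remove those descendants as a cell.

Call the whole tree the cell of level $H$. For $j=H,\dots,1$, apply this procedure with $M=M_{j-1}$ to each cell of level $j$. The resulting sets are its *subcells*, and they are the cells of level $j-1$. Every cell of level $j$ has at least $M_{j-1}$ agents, and each of its branches has fewer than $M_j$.

The first division retains at least half of the agents, since it produces at least one cell. Dividing a cell of level $j<H$ loses a fraction at most $1/K_j$ of it. The cells of level 0 thus cover at least $N/4$ agents.

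A cell $\Gamma$ of level 0 has at least $(|\Gamma|-1)/(M_0-1)\ge|\Gamma|/M_0$ branches. Designate $\lfloor|\Gamma|/M_0\rfloor$ children of its top, all in $\Gamma$, as its *samplers*.

*Step 3: Merging within a cell.* A cell of level $j$ will produce a summary with at most $2K_j^2$ entries. It uses a *workspace* of $W_j$ of its agents, other than its top, and leaves the entries there. At level 0, it merges one sample from each sampler. These samples form a single group.

At level $j\ge1$, the cell merges $r_j$ summaries from each subcell, delivered in $r_j$ rounds. We group the entries of one round as follows. At most one subcell contains the top, and each of its entries forms a group by itself. Every other subcell lies within one branch, and a branch contains at most $K_j-1$ such subcells. Number these subcells within each branch. For each pair $(a,l)$, put the $a$-th entry of the $l$-th subcell of every branch into one group.

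This gives at most $2K_j^3$ groups per round, and at most $L_j$ in all. The members of a group come from distinct summaries and lie in distinct branches. We apply Lemma 3(a) with $K=K_j$ and $L=L_j$. Its gates are known in advance. By Lemma 4(b), they can be written into the workspace one at a time. The workspace can then be sorted by at most $W_j^2$ applications of Lemma 4(a). If the inputs and the workspace are within distance $D$ of the top, these operations take a total of

$$O(DW_j^2)\ \text{ periods.} \tag{8}$$

By induction, every summary produced in this way has error at most $\sum_j2/K_j<1/100$.

*Step 4: Levels $0,\dots,J$.* These levels accumulate signals over time. Reserve the top and the samplers of each cell of level 0. Then, in increasing order of level, give each cell a workspace of agents not yet reserved. A cell $\Gamma$ contains at most $|\Gamma|/M_{l-1}$ cells of level $l$. By Eq. (7), the reservations for $\Gamma$ and the cells below it use at most half of $\Gamma$, so there is always room.

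In a *run* of a cell of level 0, the samplers take a signal step from the belief of the top, and the cell merges the samples. A run of a cell of level $j\ge1$ has $r_j$ rounds. In each round, all subcells run once in parallel. They then wait while the gates for that round are written into the workspace. The workspace is sorted after the last round. Idle periods keep the cells of each level synchronized.

By Lemma 4, a run changes only the samplers and workspaces of the cell and the cells below it. Stored gates therefore survive from round to round, and the tops of the level 0 cells hold $y$ whenever a signal step is taken.

Let $\tau_j$ be the length of a run at level $j$. Since $W_j\le M_j$, Eq. (8) with $D=M_j$ gives $\tau_0=O(1)$ and $\tau_j\le r_j\tau_{j-1}+O(M_j^3)$. For $1\le j\le J$, we have $\rho_j\ge\rho_{j-1}=(M_{j-1}/M_0)^4$. Hence

$$\frac{\tau_J}{\rho_J}\le\tau_0+O\Big(M_0^4\sum_{j\ge1}\frac{K_j^3}{M_{j-1}}\Big)=O(1).$$

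We run every cell of level $J$ once, which takes $O(\tau^*)$ periods. Each sampler is used $\rho_J$ times, so the number of samples is

$$n\ge\frac{\tau^*N}{8M_0}. \tag{9}$$

*Step 5: Levels $J+1,\dots,H$.* These levels pool the summaries across the tree. No more samples are taken, and all reservations are released. Consider a cell $\Gamma$ of level $j>J$ with top $h$. Call an agent *occupied* if she holds an entry of a subcell's summary. All other beliefs may be overwritten. Each branch has at most $L_j$ occupied agents.

Within each branch, take the entries in order of increasing depth. Copy each one upward through unoccupied agents of the branch as far as possible, and regard only its final holder as occupied. Each entry stops at the top of the branch or just below an entry already moved. Thus, after $L_j$ sweeps, all entries are within distance $L_j$ of $h$. They remain in their original branches, so the groups of Step 3 are still valid.

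Take as the workspace the $W_j$ unoccupied agents of $\Gamma\setminus\{h\}$ nearest to $h$. There are enough of them by Eq. (7), because $|\Gamma|\ge M_{j-1}$ and at most $2K_j^2|\Gamma|/M_{j-1}$ agents are occupied. Within her branch, a workspace agent has at most $L_j$ occupied and at most $W_j-1$ unoccupied proper ancestors. She is therefore within distance $L_j+W_j\le2W_j$ of $h$.

By Eq. (8), the merge takes $O(W_j^3)$ periods. Each such period, taken over all cells of level $j$ together, is a sweep. Since $r_j=1$, we have $W_j^3=O(j^{66})$. All the levels above $J$ therefore require $O(H^{67})$ sweeps. By Lemma 5, they can be completed in $O(\tau^*)$ periods.

*Step 6: Output.* By Lemma 3(b), one entry $f$ of the summary at level $H$ is efficient. Copy it to the root, in at most $R$ periods. The total duration is $\tau=O(\tau^*)$, and Eq. (9) gives $N\tau=O(n)$. On real inputs, the root holds $\hat f$ applied to the samples $y+\psi_\delta(u_l-y)$. Since $\hat f$ commutes with nondecreasing maps, this is $y+\psi_\delta(\hat f(u)-y)$, which proves (a). ■

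### E. The main result

It remains to place disjoint trees in the network so that each agent is served at her own horizon. We use a Vitali-type selection of balls.

**Proposition 2:** *There is an absolute constant $C$ with the following property. Let Assumptions 1 and 2 hold. Then there is a periodic monotone rule, made of quantile and signal steps and depending only on the network, $q$ and $\sigma$, for which the following hold.*

(a) *(General Networks) For every agent $i$,*

$$\frac{qT_i}3\le\mathcal E_i\le Cq\left(T_i+\log^{67}(2+\sigma^2/q)\right).$$

(b) *(Polynomial Growth) If $|B_i(r)|\le ar^p$ for all integers $r\ge1$, then $\mathcal E_i\le C_{a,p}\,qT_i$, where $C_{a,p}$ depends only on $a$ and $p$.*

*Proof:* The lower bound is Proposition 1(a). Write $\Lambda=\log^{67}(2+\sigma^2/q)$. Since $B_j(T_i+d(i,j))$ contains $B_i(T_i)$, Eq. (1) implies

$$T_j\le T_i+d(i,j)\qquad\text{for all }i,j. \tag{10}$$

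Examine the agents in nondecreasing order of horizon. Declare $c$ a *center* if $B_c(2T_c)$ is disjoint from the corresponding balls of all earlier centers. Then every agent $i$ has a center $c(i)$ such that

$$T_{c(i)}\le T_i,\qquad B_i(2T_i)\cap B_{c(i)}(2T_{c(i)})\ne\emptyset. \tag{11}$$

Moreover, for every center $c$,

$$T_c<2T_j\qquad\text{for all }j\in B_c(T_c). \tag{12}$$

Indeed, if $2T_j\le T_c$, then $B_j(2T_j)\subseteq B_c(2T_c)$. This forces $c(j)=c$, which contradicts $T_{c(j)}\le T_j$.

For each center $c$, let $N_c=\lceil\sigma^2/(qT_c^2)\rceil$. By Eq. (1), $N_c\le|B_c(T_c)|$. The *core* of $c$ consists of the first $N_c$ agents reached by a breadth-first search from $c$. It is a tree of height at most $T_c$, and different cores are disjoint.

Each core repeats its schedule from Lemma 6, with $\delta=\sqrt{q\tau}$. In odd epochs, every update $F(u)$ is replaced by $-F(-u)$. This leaves signal steps unchanged. It turns a quantile step with threshold $t$ into one with a threshold slightly above $\sum_jw_j-t$. The beliefs $y_\ell$ of the center at the starts of the epochs then follow the recursion of Lemma 2.

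By Lemma 6(b), all beliefs in the core during epoch $\ell\ge1$ are within $2\delta$ of $y_\ell$. Also, $E[(\theta(k)-\theta(\ell\tau))^2]\le\delta^2$ for $k$ in that epoch. Since $N_c\le1+\sigma^2/q$ and $\sigma\sqrt{q/N_c}\le qT_c$, every agent $j$ in the core satisfies

$$\mathcal E_j=O\big(q\tau+\sigma\sqrt{q/N_c}\big)=O\big(q(T_c+\Lambda)\big). \tag{13}$$

Each agent outside the cores always copies a fixed neighbor who is one step closer to their union. Now let $i$ be any agent, and let $r\ge0$ be her distance from that union. By Eq. (11), $r\le4T_i$. For $k\ge r$, we have $x_i(k)=x_j(k-r)$, where $j$ is at distance $r$ from $i$ and lies in the core of some center $c$. The intervening innovations are independent of the error of agent $j$ at time $k-r$, so

$$\mathcal E_i=\mathcal E_j+qr.$$

Eqs. (10) and (12) give $T_c<2T_j\le10T_i$. Together with Eq. (13), this proves (a).

Under the hypothesis of (b), Eq. (1) gives $\sigma^2/q\le aT_i^{p+2}$. Hence $\Lambda\le\log^{67}(2+aT_i^{p+2})$. This is at most $T_i$ times a constant that depends only on $a$ and $p$, which proves (b). ■

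To illustrate, let $\sigma=1$ and $q\le1$, and consider a $p$-dimensional grid with side at least $q^{-1/(p+2)}$. Every horizon has order $q^{-1/(p+2)}$, with constants depending on $p$. The best possible error then has order $q^{(p+1)/(p+2)}$, both for monotone rules and for unrestricted procedures. For $p\ge2$, Proposition 1(b) shows that the largest error under any linear monotone rule is worse by a power of $1/q$.

The rule does not rely on encoding information in the fine digits of beliefs. Suppose that the agents of a core round their signals to the nearest multiple of $\delta$, and that the center's initial belief is such a multiple. After the first $R$ periods of an epoch, only the three beliefs $y-\delta$, $y$ and $y+\delta$ occur in the core. In the proof of Lemma 2, $t$ decreases by at most $\delta/2$, and the inequality $t\ge\lambda/2$ still holds. The bounds of Proposition 2 therefore remain valid.

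## IV. Conclusions

We have determined, up to a constant factor and an additive term $q\log^{67}(2+\sigma^2/q)$, how accurately monotone rules of thumb can track a Gaussian random walk on any connected undirected network with equally precise signals. The answer for each agent is set by the growth of the balls around her. To this precision, it is the same as for agents with unlimited memory, communication and reasoning. The $q^{2/3}$ barrier for linear averaging can thus be removed without giving agents memory or negative weights.

Several questions remain open. We do not know whether the additive term is necessary on networks of exponential growth, or whether time-invariant rules can attain the same rates on every undirected network. Our construction uses exchanges along reciprocal links, so it does not cover general strongly connected directed networks. It would also be valuable to know whether agents who adjust their own rules can arrive at comparable accuracy without a designer.
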